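\documentclass[9pt,technote]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\top}
\newcommand{\vc}[1]{{\boldsymbol{#1}}}
\newcommand{\vx}{\vc{x}}
\newcommand{\vu}{\vc{u}}
\newcommand{\vz}{\vc{0}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Undecidability of Stability in\\ Sparse Packetized Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We examine how far the stability conditions for sparse packetized predictive
control can be sharpened. We consider the $\ell^2$-constrained $\ell^0$ design
with the Riccati terminal weight and least-squares packet coefficients. For
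every fixed horizon $N$, we show that no algorithm decides whether a given
tolerance matrix stabilizes a given single-input plant of arbitrary order. This
remains true if the answer is known not to change when the tolerance varies
within a prescribed factor, however large. For the design that allows $S$
nonzero entries per packet, we prove undecidability with general terminal
weights, $N\geq S+2$, and at most $N-S-2$ consecutive dropouts. For each
$N\geq2$, we also give a second-order example with the Riccati weight in which
every $S<N$ fails to stabilize.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
When a controller reaches its actuator through an erasure channel, it can guard
against losses by sending a whole sequence of planned inputs in each packet.
This strategy is called {\em packetized predictive control} (PPC); see, e.g.,
\cite{QueNes11}. Longer sequences bridge longer outages, but are more expensive
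to transmit. Nagahara, Quevedo, and {\O}stergaard \cite{NQO14} therefore
proposed to make them sparse. Their $\ell^2$-constrained $\ell^0$ design sends
the sparsest packet whose quadratic cost exceeds the optimal one by at most
$\vx^\T\E\vx$, where $\vx$ is the plant state and $\E>0$ is a {\em tolerance}.
Packets are computed by {\em Orthogonal Matching Pursuit} (OMP)
\cite{PatRezKri93}. If the terminal weight solves a Riccati equation and $\E$
lies below an explicit bound, then the loop is asymptotically stable under
bounded dropouts \cite[Theorem~14]{NQO14}. Sufficient conditions of this kind
have since been obtained for disturbed plants \cite{BarNagOst21}. The opposite
formulation minimizes the cost over packets with at most $S$ nonzero entries. It
is set aside in \cite[Remark~2]{NQO14}, because a stabilizing $S$ is hard to
estimate. (For cardinality constraints across several actuators, see
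\cite{Agu17}.)

A larger tolerance permits sparser packets, so one would like to know exactly
which tolerances are stabilizing. The aim of this note is to show that no
algorithm can tell. Given a Turing machine, a horizon $N$, and a factor $\Theta$,
we construct a plant, Riccati weights, and a tolerance $\E_0$ with the following
property. If the machine halts from every configuration, then every
$\E\geq\E_0$ gives exponential stability under arbitrary dropouts. Otherwise,
every $\E$ between $\E_0$ and $\Theta\E_0$ gives an exponentially diverging
trajectory with no dropouts at all (Theorem~\ref{thm:main}). Here the nonzero
entries of a packet are fitted by least squares, as in OMP. It follows that
every terminating test that guarantees stability is conservative by an unbounded
factor, and that the overshoot of stable loops has no computable bound. In these
examples both the plant and the non-sparse loop are stable, and each packet has
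at most one nonzero entry. The difficulty is thus caused by sparsification, but
not by the hardness of computing a packet. We also obtain two negative answers
to the question of choosing $S$: undecidability for general terminal weights and
at most $N-S-2$ consecutive dropouts (Theorem~\ref{thm:S}), and, for Riccati
weights, a second-order example in which no $S<N$ works
(Proposition~\ref{prop:example}).

Stability is known to be undecidable for piecewise affine systems
\cite{BBKPT01} and for saturated linear systems \cite{BBKT01}. It is NP-hard for
two linear modes separated by a hyperplane \cite{BloTsi99}. Closest to our
subject, L\"ofberg \cite{Lof26} recently proved undecidability for linear model
predictive control, where the feedback solves a quadratic program and the closed
loop is continuous and piecewise affine. These results do not settle the present
problem. Here there is one input, there are no state or amplitude constraints,
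and the terminal cost is the exact unconstrained cost-to-go. Our loops switch
between just two Schur matrices, which differ by rank one, and one of them is
the optimal closed-loop matrix.

From \cite{BBKT01} we borrow the idea of starting from Hooper's theorem
\cite{Hoo66}. The encoding of a stack by a real number is also standard
\cite{KoiCosGar94,SieSon95}. What we add is a way to carry out the computation
with a single train of input pulses, whose spacings record the instructions and
whose heights record the tape. A slow plant mode forces nearby pulses to have
almost equal heights, whatever the initial state and the dropouts. One linear
test can then check the spacings. Finally, an explicit polynomial product makes
the feedback gain stabilizing without changing its action on such pulse trains.

The note proceeds as follows. Section~\ref{sec:PPC} recalls the two sparse
designs. Section~\ref{sec:design} constructs the plant and the weights, and
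Section~\ref{sec:stability} analyzes the resulting loops.
Section~\ref{sec:example} contains the second-order example, and
Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation}
We write $\|\vx\|_P^2\eq\vx^\T P\vx$, and $\|\vu\|_0$ for the number of nonzero
entries of $\vu$. Inequalities between symmetric matrices refer to the
semidefinite order. A matrix is {\em Schur} if its eigenvalues lie in the open
unit disk. The coefficient of $\zeta^i$ in a polynomial $f(\zeta)$ is $f_i$.
All matrices given to, or computed by, an algorithm are rational.

\section{Sparse Packetized Predictive Control}
\label{sec:PPC}
The plant is
\begin{equation}
 \vx(k+1)=A\vx(k)+Bu(k),\quad k=0,1,\dots,
 \label{eq:plant}
\end{equation}
with $\vx(k)\in\R^n$, $u(k)\in\R$, and $(A,B)$ reachable. At time $k$, the
controller computes a packet $\vu=[u_0,\dots,u_{N-1}]^\T$ from $\vx(k)$. If the
latest packet to have arrived was sent $i$ steps ago, then the actuator applies
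its entry $u_i$. It applies zero if $i\geq N$ or if no packet has arrived yet.
We call the loop {\em exponentially stable} for a class of dropout sequences if
there are $C>0$ and $\gamma\in(0,1)$ such that
$\|\vx(k)\|_2\leq C\gamma^k\|\vx(0)\|_2$ for all $k$, all $\vx(0)$, and all
sequences in the class.

For weights $P,Q>0$ and predictions $\vx'_0=\vx$,
$\vx'_{i+1}=A\vx'_i+Bu_i$, the cost of a packet is
\[
 J(\vx,\vu)\eq\|\vx'_N\|_P^2+\sum_{i=1}^{N-1}\|\vx'_i\|_Q^2.
\]
We say that $(Q,P)$ are {\em Riccati weights with gain $K$} if
\begin{equation}
 \begin{split}
 P&=(A+BK)^\T P(A+BK)+Q,\\
 K&=-\beta^{-1}B^\T PA,\quad \beta\eq B^\T PB.
 \end{split}
 \label{eq:ric}
\end{equation}
This is the Riccati equation with zero input weight used in
\cite[Theorem~14]{NQO14}. It gives
$\|A\vx+Bu\|_P^2=\|\vx\|_P^2-\|\vx\|_Q^2+\beta(u-K\vx)^2$, and hence
\begin{equation}
 J(\vx,\vu)=\|\vx\|_{P-Q}^2+\beta\sum_{i=0}^{N-1}(u_i-K\vx'_i)^2.
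 \label{eq:excess}
\end{equation}

The {\em $\ell^2$-constrained $\ell^0$} design uses Riccati weights and a
tolerance $\E>0$. Its packet solves
\begin{equation}
 \min\|\vu\|_0\quad\text{subject to}\quad
 J(\vx,\vu)\leq\|\vx\|_{P-Q+\E}^2.
 \label{eq:opt0}
\end{equation}
The {\em $\ell^0$-constrained $\ell^2$} design uses any $P,Q>0$ and an integer
$1\leq S<N$. Its packet is any solution of
\begin{equation}
 \min J(\vx,\vu)\quad\text{subject to}\quad\|\vu\|_0\leq S.
 \label{eq:optS}
\end{equation}

\begin{rem}
\label{rem:selection}
Problem \eqref{eq:opt0} does not determine the values of the nonzero entries.
Throughout, we take a solution with the smallest $J$. OMP starts from $\vu=\vz$
and, as long as $\vu$ is infeasible, adds the index most correlated with the
residual and minimizes $J$ on the enlarged support. In our examples the two
rules give the same, unique, packet.
\end{rem}

\section{Design of the Plant and the Weights}
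\label{sec:design}
Fix integers $N\geq1$ and $\Theta\geq1$. In this section we turn a Turing machine
into a scalar recurrence, the recurrence into a feedback gain, and the gain into
an instance of \eqref{eq:opt0}. Every step is effective.

\subsection{Two-Stack Programs}
A configuration of a deterministic one-tape Turing machine consists of any state
and any contents of the two-way infinite tape, possibly with infinitely many
non-blank cells. The machine is {\em mortal} if it halts from every
configuration, and {\em immortal} otherwise. We use the following result.

\begin{prop}[Hooper \cite{Hoo66}]
\label{prop:hooper}
No algorithm decides whether a given Turing machine is mortal.
\end{prop}

It is convenient to replace the tape by two infinite stacks of digits from
$\{0,\dots,q-1\}$. A {\em program} is a finite directed graph with edges
numbered $1,\dots,p$, where $p\geq1$, subject to three rules.
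\begin{enumerate}
\item Each vertex has a phase modulo $6$, and each edge raises the phase by one.
The {\em type} of an edge is the phase of its end vertex modulo $3$.
\item Edges of type $0$ are labeled ``skip.'' Edges of type $s\in\{1,2\}$ act on
stack $s$, and are labeled ``skip,'' ``push $\sigma$,'' or ``pop $\sigma$'' for a
digit $\sigma$.
\item If several edges leave a vertex, then they are pops of distinct digits.
\end{enumerate}
We write $a\to b$ if edge $b$ starts where edge $a$ ends. The operation ``pop
$\sigma$'' is possible only when $\sigma$ is on top of the stack. A {\em run} is
a path that can be executed from some initial contents of the stacks. Thus a
path, finite or infinite, is a run exactly when every pop that removes a digit
pushed earlier on the path is labeled with that digit. The other pops merely
prescribe distinct cells of the initial contents.

\begin{lem}[Programs]
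\label{lem:program}
From a Turing machine one can compute a program that has an infinite run if the
machine is immortal, and whose runs have bounded length if it is mortal.
\end{lem}
\begin{IEEEproof}
Let stack 1 hold the tape to the left of the head, and stack 2 the rest.
Represent each machine state by a vertex of phase $0$. A move first pops the
scanned symbol from stack 2 and branches on it. For a move to the right, it
pushes the written symbol on stack 1. Otherwise it pushes that symbol on stack 2
and, for a move to the left, then transfers one symbol from stack 1 to stack 2.
Insert skips so that the types are respected and each move takes $12$ edges. An
infinite computation gives an infinite run. Conversely, an infinite run reaches
a vertex representing a state, and reproduces a computation from then on.
Finally, if there are arbitrarily long runs, then K\"onig's lemma gives an
infinite path all of whose prefixes are runs. By the criterion above, this path
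is a run.
\end{IEEEproof}

Set
\begin{equation}
 \epsilon\eq\frac{1}{100p},\quad \delta\eq\frac{\epsilon}{10\Theta},\quad
 \kappa\eq\frac{q}{\delta}.
 \label{eq:constants}
\end{equation}
The {\em code} of a stack with digits $\sigma_1,\sigma_2,\dots$, read from the
top, is $\sum_i\sigma_i\kappa^{-i}\in[0,\delta]$. Edge $a$ changes the code by
an affine map $\psi_a(y)=\lambda_ay+\mu_a$. This map is $y$ for a skip,
$(y+\sigma)/\kappa$ for ``push $\sigma$,'' and $\kappa y-\sigma$ for ``pop
$\sigma$.'' Define $\alpha_3(a)\eq\lambda_a$ and, for $s\in\{1,2\}$,
\[
 \alpha_s(a)\eq\begin{cases}1+\mu_a-\lambda_a,&\text{if $a$ has type $s$},\\
 0,&\text{otherwise}.\end{cases}
\]

\begin{lem}[Recurrence]
\label{lem:recurrence}
Let $a_3,a_4,\dots$ be a finite or infinite path with $a_3$ of type $0$. Let
$z_0\neq0$, $z_1$, $z_2$ be real, and put
\begin{equation}
 z_j=\sum_{i=1}^3\alpha_i(a_j)z_{j-i},\quad j\geq3.
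 \label{eq:recurrence}
\end{equation}
Then the numbers $y_j\eq z_j/z_0-1$ have the following properties.
\begin{enumerate}
\item $y_j=\psi_{a_j}(y_{j-3})$ for $j\geq3$, and $y_j=0$ if $3$ divides $j$.
\item If $|y_j|<1/2$ for all $j\geq0$, then the path is a run.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
For an edge of type $0$, \eqref{eq:recurrence} reads $z_j=z_{j-3}$. For type
$s\neq0$ we therefore have $z_{j-s}=z_0$, and division of \eqref{eq:recurrence}
by $z_0$ gives 1).

If the path is not a run, take the first ``pop $\sigma'$'' that removes a digit
$\sigma\neq\sigma'$ pushed on the path. The operations on that stack between
this push and this pop are skips and correctly matched pairs, so their maps
compose to the identity. If $y$ is the value before the push, then the value
after the pop is $y+\sigma-\sigma'$. These two values cannot both lie in
$(-1/2,1/2)$.
\end{IEEEproof}

\subsection{The Plant and the Feedback Gain}
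Let $m\geq1$ be an integer larger than twice the sum of $|\alpha_i(a_i)|$ over
all paths $a_1,\dots,a_i$ of lengths $i=1,2,3$. Define
\[
 \begin{aligned}
 M&\eq(m+1)N, & L&\eq M4^p/\delta, & \eta&\eq\delta/L^2,\\
 D&\eq(1+\delta)L, & \tau_a&\eq L+M4^a. &&
 \end{aligned}
\]
Edge $a$ will be represented by a gap of $\tau_a$ steps between two pulses. Each
$\tau_a$ is a multiple of $M$ in $(L,D]$. For a path of length $i\leq3$, the sum
$\tau_{a_1}+\dots+\tau_{a_i}$ determines the path. Indeed, division by $L$ gives
$i$, the base-$4$ digits of the remainder divided by $M$ give the edges, and the
phases give their order. Hence the terms of
\[
 h(\zeta)\eq\sum_{i=1}^3\ \sum_{a_1\to\dots\to a_i}
 \alpha_i(a_i)\,\zeta^{\tau_{a_1}+\dots+\tau_{a_i}}
\]
have distinct exponents, and $\deg h\leq3D<4L$.

The filter $h$ evaluates \eqref{eq:recurrence} on a pulse train. However, it
need not be stabilizing as a feedback gain, as \eqref{eq:ric} requires. We
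repair this by adding taps at delays that are not multiples of $M$.

\begin{lem}[Stable completion]
\label{lem:completion}
Define $f$ by
\begin{equation}
 1-f(\zeta)=\Bigl(1+\frac{\zeta^N}{2}\Bigr)
 \Bigl(1-\frac{2h(\zeta)}{m\zeta^N}\Bigr)^m.
 \label{eq:completion}
\end{equation}
Then $f$ is a polynomial in $\zeta^N$ with $f_0=0$, we have $f_i=h_i$ whenever
$M$ divides $i$, and $1-f$ has no zero with $|\zeta|\leq1$.
\end{lem}
\begin{IEEEproof}
The exponents of $h$ are positive multiples of $M\geq2N$, which gives the first
claim. Expand \eqref{eq:completion} into multiples of
$\zeta^{iN}(\zeta^{-N}h)^j$ with $i\in\{0,1\}$ and $0\leq j\leq m$. All
exponents in such a term are congruent to $(i-j)N$ modulo $(m+1)N$. They are
multiples of $M$ only for $i=j=0$ and $i=j=1$, and these two terms sum to $1-h$.
Finally, $|2h(\zeta)/(m\zeta^N)|<1$ for $|\zeta|\leq1$ by the choice of $m$.
\end{IEEEproof}

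Let $n\eq N+1+\max\{\deg f,4D\}$, and write $\vx=[x_0,\dots,x_{n-1}]^\T$. Let
$(\hat A,\hat B)$ describe one slow mode and a delay line:
\begin{equation}
 \begin{split}
 x_0(k+1)&=(1-\eta)x_0(k)+\eta Lu(k),\\
 x_1(k+1)&=u(k),\\
 x_i(k+1)&=x_{i-1}(k),\quad 2\leq i\leq n-1.
 \end{split}
 \label{eq:unscaled}
\end{equation}
Up to scaling, the only left eigenvectors of $\hat A$ are the coordinates $x_0$
and $x_1$. Neither annihilates $\hat B$, so the pair is reachable. Set
\[
 K\vx\eq\sum_{i\geq1}f_ix_i.
\]
The matrix $\hat A$ is Schur. The eigenvalues of $\hat A+\hat BK$ are $1-\eta$
and the roots of $s^{n-1}(1-f(1/s))$. This matrix is therefore Schur by
Lemma~\ref{lem:completion}, and it is singular because $n-1>\deg f$. By testing
$\rho=1+1/j$ for $j=1,2,\dots$, we find a rational $\rho>1$ such that, for
\begin{equation}
 (A,B)\eq(\rho\hat A,\rho\hat B),
 \label{eq:scaled}
\end{equation}
both $A$ and $A+BK$ are still Schur. This is our plant.

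\subsection{The Weights and the Tolerance}
The weights come from an elementary inverse optimality statement, in the spirit
of \cite{Kal64}.

\begin{lem}[Inverse optimality]
\label{lem:inverse}
Let $A,B,K$ be any rational matrices such that $(A,B)$ is a reachable
single-input pair and $F\eq A+BK$ is Schur and singular. Then one can compute
Riccati weights $Q,P>0$ with gain $K$.
\end{lem}
\begin{IEEEproof}
Take a rational $\vc{c}\neq\vz$ with $\vc{c}^\T F=0$. Reachability gives
$\vc{c}^\T B\neq0$, so we may assume $\vc{c}^\T B=1$. Let $X>0$ solve
$X-F^\T XF=I$, and set
\[
 \Pi\eq I-B\vc{c}^\T,\quad P\eq\Pi^\T X\Pi+\beta\vc{c}\vc{c}^\T.
\]
Since $\Pi B=0$ and $\Pi F=F$, we have $B^\T PB=\beta$, $B^\T PF=0$, and
$F^\T PF=F^\T XF$. Thus \eqref{eq:ric} holds with
\[
 Q\eq\Pi^\T X\Pi-F^\T XF+\beta\vc{c}\vc{c}^\T.
\]
On the hyperplane $\vc{c}^\T\vx=0$, we have $\vx^\T Q\vx=\|\vx\|_2^2$. By a
Schur complement argument, $Q>0$ for all large integers $\beta$, and one of them
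can be found by search. Then $P\geq Q>0$.
\end{IEEEproof}

Apply the lemma to \eqref{eq:scaled}. Call an index $i\in\{1,\dots,2D\}$
{\em forbidden} if it is neither of the form $\tau_b$ nor of the form
$\tau_a+\tau_b$ with $a\to b$. In particular, all $i\leq L$ are forbidden. The
gaps will be checked by the linear form
\[
 \begin{split}
 g(\vx)\eq{}&\sum_{b=1}^p(b+1)x_{\tau_b}-\sum_{a\to b}b\,x_{\tau_a+\tau_b}-x_0\\
 &+4p^3\sum_{i\ \text{forbidden}}x_i.
 \end{split}
\]
Finally, define $\E_0>0$ by $\|\vx\|_{\E_0}^2=\beta R(\vx)$, where
\begin{equation}
 \begin{split}
 R(\vx)\eq{}&\epsilon^{-2}(K\vx-x_0)^2+16g(\vx)^2\\
 &+2\sum_{i=1}^{N-1}(KA^i\vx)^2+\frac{\|\vx\|_2^2}{4n\Theta}.
 \end{split}
 \label{eq:R}
\end{equation}

\section{Stability Analysis of the Resulting Loops}
\label{sec:stability}
We first study a class of trajectories that covers both sparse designs, and then
treat each design in turn.

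\subsection{Pulse Trajectories}
Consider the cones
\[
 \begin{split}
 \C&\eq\{\vx: K\vx\neq0,\ |K\vx-x_0|\leq\epsilon|K\vx|,\\
 &\hspace{3.2em}4|g(\vx)|\leq|K\vx|\},\\
 \C_0&\eq\{\vx:\Theta R(\vx)<(K\vx)^2\}\subseteq\C.
 \end{split}
\]
A {\em pulse trajectory} is a trajectory such that, at each $k$, either
$u(k)=0$, or $\vx(k)\in\C$ and $u(k)=K\vx(k)$. In the second case there is a
{\em pulse} at time $k$. A pulse trajectory is {\em eager} if it has a pulse
whenever $\vx(k)\in\C_0$. Dividing $\vx(k)$ and $u(k)$ by $\rho^k$ turns
trajectories of \eqref{eq:scaled} into trajectories of \eqref{eq:unscaled}, and
preserves both notions. In this subsection we therefore work with
\eqref{eq:unscaled}. Note that $\vx\in\C$ implies
\begin{equation}
 x_0\neq0,\quad |K\vx/x_0-1|\leq2\epsilon,\quad |g(\vx)|\leq|x_0|/2.
 \label{eq:cone}
\end{equation}

Call $\vx$ {\em regular} if $x_0\neq0$ and each nonzero $x_i$ with
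$1\leq i\leq2D$ satisfies $|x_i/x_0-1|\leq3\epsilon$.

\begin{lem}[Gap test]
\label{lem:gaps}
Let $\vx\in\C$ be regular. Then $x_i=0$ for every forbidden $i$. Suppose also
that the nonzero entries among $x_1,\dots,x_{2D}$ have indices more than $L$
apart. Then there are exactly two of them, with indices $\tau_b$ and
$\tau_a+\tau_b$ for some $a\to b$.
\end{lem}
\begin{IEEEproof}
Normalize $x_0=1$, so that $|g(\vx)|\leq1/2$. The weights in the second sum of
$g$ add up to at most $p^3$. A nonzero forbidden entry would thus give
$g(\vx)\geq0.97\cdot4p^3-1.03p^3-1>1/2$.

Under the spacing assumption, at most one entry $x_{\tau_{b'}}$ and at most one
entry $x_{\tau_a+\tau_b}$ are nonzero, since $2(D-L)<L$. Replacing these entries
by $1$ changes $g(\vx)$ by at most $3\epsilon(2p+1)<1/2$. The result is an
integer, so it must be $0$. It equals $-1$ if neither entry is present, $b'$ if
only the first is, $-b-1$ if only the second is, and $b'-b$ if both are. Hence
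both are present and $b'=b$.
\end{IEEEproof}

Next we record how $K$ acts on a pulse train. Let $a''\to a'\to a$. Suppose that
the first three nonzero entries among $x_1,\dots,x_{n-1}$ are $z',z'',z'''$, with
indices $\tau_a$, $\tau_{a'}+\tau_a$, and $\tau_{a''}+\tau_{a'}+\tau_a$. Suppose
that the indices of any others are multiples of $M$ larger than $4L$. Then
Lemma~\ref{lem:completion} and the identity
$KA^i\vx=\rho^i\sum_{l\geq1}f_{l+i}x_l$ give
\begin{equation}
 \begin{split}
 K\vx&=\alpha_1(a)z'+\alpha_2(a)z''+\alpha_3(a)z''',\\
 KA^i\vx&=0,\quad 1\leq i\leq N-1.
 \end{split}
 \label{eq:readout}
\end{equation}

With these facts we can show that, from any initial state, a long train of
pulses has to follow a run.

\begin{lem}[Extinction]
\label{lem:extinction}
Suppose that no run has more than $\ell$ edges. Then every pulse trajectory has
$u(k)=0$ for all $k\geq(n+\ell+9)D$.
\end{lem}
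\begin{IEEEproof}
We first show that $\vx(k)$ is regular at each pulse time $k\geq2D$. A nonzero
entry among $x_1(k),\dots,x_{2D}(k)$ is a pulse $u(t)$ with $k-2D\leq t<k$. By
\eqref{eq:cone}, $|u(t)/x_0(t)-1|\leq2\epsilon$. By \eqref{eq:unscaled} and
\eqref{eq:cone}, each time step multiplies $x_0$ by a factor in
$[1-\eta,1+2\eta L]$. As $2D\leq3L$, it follows that
\[
 |\ln(x_0(k)/x_0(t))|\leq6\eta L^2=6\delta\leq0.6\epsilon.
\]
Hence $|u(t)/x_0(k)-1|\leq3\epsilon$, as required.

By the first part of Lemma~\ref{lem:gaps}, pulses at times $\geq2D$ are more
than $L$ apart. The second part therefore applies at all pulse times $\geq4D$.
If there are any, list them as $k_0<k_1<\cdots$, and put $z_j\eq u(k_j)$. We
obtain $k_0<5D$ and $k_j-k_{j-1}=\tau_{a_j}$, where $a_1,a_2,\dots$ is a path.

For $j\geq n$, the delay line at time $k_j$ contains only inputs applied at
times $\geq k_0$. So \eqref{eq:readout} applies, and \eqref{eq:recurrence} holds
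for all $j\geq n$. If the list continues beyond $k_{n+4}$, choose
$j_0\in\{n,n+1,n+2\}$ with $a_{j_0}$ of type $0$, and apply
Lemma~\ref{lem:recurrence} with indices shifted by $j_0$. For each $j\geq j_0$,
one of $z_j,z_{j-1},z_{j-2}$ equals $z_{j_0}$. By regularity and
\eqref{eq:cone}, the ratio of each of these three numbers to $x_0(k_j)$ is within
$3\epsilon$ of $1$. Thus $|z_j/z_{j_0}-1|<1/2$, and
$a_{j_0+3},a_{j_0+4},\dots$ is a run. In all cases, the list ends at an index
$j\leq n+\ell+4$, and $k_j<5D+jD$.
\end{IEEEproof}

Conversely, every run can be reproduced.

\begin{lem}[Persistence]
\label{lem:persistence}
Let $a_0,a_1,\dots$ be a run of at least three edges, with $a_0$ of type $0$. Put
$k_2\eq-1$ and $k_j-k_{j-1}\eq\tau_{a_j}$. There is an initial state with
$0<\|\vx(0)\|_2\leq3$ from which every eager trajectory of \eqref{eq:unscaled}
satisfies $x_0(k)\geq1/2$ for $0\leq k\leq k_j$, for every edge $a_j$ of the run.
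\end{lem}
\begin{IEEEproof}
Let $y_1,y_2$ be the codes of the two stacks after edge $a_2$ in an execution of
the run. Put $z_0=1$, $z_1=1+y_1$, and $z_2=1+y_2$, and continue by
\eqref{eq:recurrence}. By Lemma~\ref{lem:recurrence}, each $y_j=z_j-1$ is zero or
the code of a stack, so $z_j\in[1,1+\delta]$. Define $\vx(0)$ by
$x_0=1-\eta+\eta Lz_2$ and $x_{-k_j}=z_j$ for $j=0,1,2$, with all other entries
zero. We regard $z_0,z_1,z_2$ as pulses at the times $k_0,k_1,k_2<0$, and set
$x_0(k_2)\eq1$.

We prove by induction that the pulses are exactly $u(k_j)=z_j$, and that
$x_0(k_j)\in[1-2\delta,1+\delta]$. Suppose this holds up to time $k_{j-1}$, where
$j\geq3$. Let $k=k_{j-1}+t$ with $1\leq t\leq\tau_{a_j}$, and suppose that there
is no pulse strictly between $k_{j-1}$ and $k$. With $\theta\eq1-\eta$,
\begin{equation}
 x_0(k)=\theta^tx_0(k_{j-1})+\theta^{t-1}\eta Lz_{j-1}.
 \label{eq:slow}
\end{equation}
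Since $\theta^t\geq1-\eta D\geq1-\delta$ and $\eta Lz_{j-1}\leq\delta$, we get
\begin{equation}
 x_0(k)\in[1-3\delta,1+2\delta].
 \label{eq:range}
\end{equation}
In particular, $\vx(k)$ is regular.

Assume that $k<k_j$ and $\vx(k)\in\C$. By Lemma~\ref{lem:gaps}, $t=\tau_b$ for an
edge $b\neq a_j$ with $a_{j-1}\to b$. By \eqref{eq:readout} and
Lemma~\ref{lem:recurrence}, $K\vx(k)=1+\psi_b(y_{j-3})$. The edges $b$ and $a_j$
are pops of different digits, so this number differs from $z_j$ by a nonzero
integer. That contradicts \eqref{eq:cone} and \eqref{eq:range}. Hence there is no
pulse strictly between $k_{j-1}$ and $k_j$.

Now let $t=\tau_{a_j}$. By \eqref{eq:slow}, $x_0(k_j)$ is a convex combination
of $x_0(k_{j-1})$ and
\[
 \frac{\theta^{t-1}Lz_{j-1}}{1+\theta+\dots+\theta^{t-1}}
 \in\Bigl[\frac{\theta^tL}{D},\,z_{j-1}\Bigr]\subseteq[1-2\delta,1+\delta].
\]
So it lies in the claimed interval. At $\vx=\vx(k_j)$, \eqref{eq:readout} gives
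$K\vx=z_j$ and $KA^i\vx=0$ for $1\leq i<N$. Moreover, $|K\vx-x_0|\leq3\delta$,
$\|\vx\|_2^2\leq n(1+\delta)^2$, and
\[
 |g(\vx)|=|(a_j+1)z_{j-1}-a_jz_{j-2}-x_0|\leq4p\delta.
\]
From \eqref{eq:constants} and \eqref{eq:R},
\[
 \Theta R(\vx)\leq0.09+0.001+0.26<1\leq(K\vx)^2.
\]
Thus $\vx(k_j)\in\C_0$ and $u(k_j)=z_j$. This completes the induction, and
\eqref{eq:range} gives the lemma.
\end{IEEEproof}

\subsection{Stability Analysis of $\ell^2$-Constrained $\ell^0$ PPC}
It remains to check that the optimization produces pulse trajectories.

\begin{lem}[Packets]
\label{lem:packets}
Let $\E\geq\E_0$. Then either the packet of \eqref{eq:opt0} is $\vz$, or
$\vx\in\C$ and the packet is $[K\vx,0,\dots,0]^\T$. If also $\E\leq\Theta\E_0$,
then the second case holds for all $\vx\in\C_0$. OMP returns the same packet.
\end{lem}
\begin{IEEEproof}
For $0\leq i\leq N-2$ we have $KA^iB=\rho^{i+1}f_{i+1}=0$. So $K\vx'_i$ equals
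$v_i\eq KA^i\vx$ for $i<N$, whatever $\vu$ is. By \eqref{eq:excess}, the
constraint in \eqref{eq:opt0} is
\[
 \sum_{i=0}^{N-1}(u_i-v_i)^2\leq\|\vx\|_\E^2/\beta.
\]
If $\vz$ is feasible, then both rules of Remark~\ref{rem:selection} return it.
Otherwise $\sum_iv_i^2>R(\vx)$, and \eqref{eq:R} gives
\[
 v_0^2>\epsilon^{-2}(v_0-x_0)^2+16g(\vx)^2+\sum_{i=1}^{N-1}v_i^2.
\]
Hence $\vx\in\C$ and $|v_0|>|v_i|$ for all $i\geq1$. The packet
$[v_0,0,\dots,0]^\T$ is then the unique minimizer of $J$ with at most one nonzero
entry, and it is the first iterate of OMP. It is feasible because
$\sum_{i\geq1}v_i^2\leq R(\vx)$. Finally, if $\E\leq\Theta\E_0$ and $\vx\in\C_0$,
then $v_0^2>\|\vx\|_\E^2/\beta$, so $\vz$ is infeasible.
\end{IEEEproof}

We can now state the main result.

\begin{thm}[Undecidability of $\ell^0$ PPC]
\label{thm:main}
Fix integers $N\geq1$ and $\Theta\geq1$. From a Turing machine one can compute a
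reachable single-input pair $(A,B)$, Riccati weights $(Q,P)$ with gain $K$, and a
matrix $\E_0>0$, such that $A$ and $A+BK$ are Schur and the loop given by
\eqref{eq:opt0} and Remark~\ref{rem:selection} behaves as follows.
\begin{enumerate}
\item If the machine is mortal, then for every $\E\geq\E_0$ the loop is
exponentially stable for arbitrary dropout sequences.
\item If the machine is immortal, then for every $\E$ with
$\E_0\leq\E\leq\Theta\E_0$ the loop without dropouts has a trajectory with
$\|\vx(k)\|_2\geq\rho^k/2$ for all $k$, where $\rho>1$.
\end{enumerate}
No algorithm distinguishes the two behaviors from the data $(A,B,Q,P,\E_0)$.
\end{thm}
\begin{IEEEproof}
Use the data of Section~\ref{sec:design}. By Lemma~\ref{lem:packets}, the entries
$u_1,\dots,u_{N-1}$ of every packet vanish, so a dropout at time $k$ gives
$u(k)=0$. Every closed-loop trajectory is therefore a pulse trajectory.

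If the machine is mortal, then Lemmas~\ref{lem:program} and~\ref{lem:extinction}
give a time $T$, independent of the initial state and the dropouts, from which
$\vx(k+1)=A\vx(k)$. Before time $T$, each step multiplies the state by $A$ or by
$A+BK$. Since $A$ is Schur, 1) follows.

If the machine is immortal, then there is an infinite run. After deleting at most
two edges, it starts with an edge of type $0$. For $\E\leq\Theta\E_0$,
trajectories without dropouts are eager by Lemma~\ref{lem:packets}.
Lemma~\ref{lem:persistence}, with the factor $\rho^k$ restored, gives 2). The last
statement follows from Proposition~\ref{prop:hooper}.
\end{IEEEproof}

The theorem applies to any class of dropout sequences that contains the sequence
with no dropouts. This includes the class with at most $N-1$ consecutive dropouts
considered in \cite{NQO14}.

To draw the consequence for tuning, call an algorithm a {\em stability test} if
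it halts on every instance $(A,B,Q,P,\E)$ of \eqref{eq:opt0}, and accepts only
instances in which all trajectories without dropouts tend to zero. The condition
of \cite[Theorem~14]{NQO14} is such a test. Call the supremum of
$\|\vx(k)\|_2/\|\vx(0)\|_2$, over all $k$ and all nonzero trajectories without
dropouts, the {\em overshoot} of an instance.

\begin{cor}
\label{cor:tests}
Fix $N\geq1$, and select packets as in Remark~\ref{rem:selection}.
\begin{enumerate}
\item For every stability test and every integer $\Theta\geq1$, there is a
rejected instance $(A,B,Q,P,\E)$ for which every tolerance $\E'\geq\E/\Theta$
gives exponential stability for arbitrary dropouts.
\item No total computable function $\phi$ has the property that each
exponentially stable instance of bit length $s$ has overshoot at most $\phi(s)$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Run the test on the data of Theorem~\ref{thm:main} with $\E=\Theta\E_0$. It
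rejects for every immortal machine. By Proposition~\ref{prop:hooper}, it must also
reject for some mortal machine, which proves 1).

For 2), suppose that $\phi$ exists. Given a machine, let $s$ be the bit length of
its instance with $\E=\E_0$, and compute $j\geq3$ with $\rho^{j-3}>6\phi(s)$. If
the program has a run of $j+3$ edges, then it has a run $a_0,\dots,a_j$ with $a_0$
of type $0$. As $k_j\geq j-3$, Lemma~\ref{lem:persistence} gives an overshoot of
at least $\rho^{j-3}/6>\phi(s)$. The machine is then immortal, by
Theorem~\ref{thm:main}. If there is no run of $j+3$ edges, then the machine is
mortal. This finite check contradicts Proposition~\ref{prop:hooper}.
\end{IEEEproof}

\subsection{Stability Analysis of $\ell^0$-Constrained $\ell^2$ PPC}
Problem \eqref{eq:optS} has no tolerance. We place the two tests that define $\C$
in the terminal weight instead, which is then no longer required to satisfy
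\eqref{eq:ric}.

\begin{thm}[Undecidability for prescribed sparsity]
\label{thm:S}
Fix $S\geq1$ and $N\geq S+2$, and let $Q=I$. From a Turing machine one can compute
a reachable single-input pair $(A,B)$, with $A$ Schur, and a matrix $P>0$ such
that the loop given by \eqref{eq:optS} behaves as follows, however ties are
resolved.
\begin{enumerate}
\item If the machine is mortal, then the loop is exponentially stable for all
sequences with at most $N-S-2$ consecutive dropouts.
\item If the machine is immortal, then the loop without dropouts has an
exponentially diverging trajectory.
\end{enumerate}
No algorithm distinguishes the two behaviors from $(A,B,P)$.
\end{thm}
\begin{IEEEproof}
Take the plant \eqref{eq:scaled} with $\Theta=1$. Define linear forms
$v_0,\dots,v_{N-1}$ as follows. Let $v_0=K\vx$, and let $v_i=0$ for
$1\leq i\leq N-S-2$. Let the last $S+1$ forms be $(K\vx-x_0)/\epsilon$, $4g(\vx)$,
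and $S-1$ copies of $2K\vx$. By the choice of $n$, they all depend only on
$\vc{\xi}\eq[x_0,\dots,x_{n-1-N}]^\T$.

Entry $i$ of $\vx'_N$ is $\rho^iu_{N-i}$ for $1\leq i\leq N$, and $\rho^Nx_{i-N}$
for $i>N$. Entry $0$ is a nonzero multiple of $x_0$ plus a linear form in $\vu$.
So $(\vu,\vc{\xi})\mapsto\vx'_N$ is a linear bijection. Likewise, each entry of
each $\vx'_i$ is either linear in $(\vu,x_0)$ or independent of $\vu$. Hence
\[
 \sum_{i=1}^{N-1}\|\vx'_i\|_2^2=J_1(\vu,x_0)+J_2(\vx)
\]
for quadratic forms $J_1,J_2$. Define $P$ by
\[
 \|\vx'_N\|_P^2=\omega\Bigl(\sum_{i=0}^{N-1}(u_i-v_i)^2+\|\vc{\xi}\|_2^2\Bigr)
 -J_1(\vu,x_0).
\]
The form in parentheses is positive definite in $(\vu,\vc{\xi})$, so we can
compute an integer $\omega>0$ for which $P>0$. Up to terms independent of $\vu$,
the cost $J$ is $\omega\sum_i(u_i-v_i)^2$. Every solution of \eqref{eq:optS}
therefore keeps $S$ of the $v_i$ of largest modulus, and sets the other entries to
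zero.

If $u_0\neq0$, then $u_0=K\vx$, and the $S-1$ copies of $2K\vx$ are kept as well.
The two test forms are not kept, so their moduli are at most $|K\vx|$. This means
that $\vx\in\C$. If $\vx\in\C_0$, then both moduli are strictly smaller than
$|K\vx|$, so $u_0=K\vx$. With at most $N-S-2$ consecutive dropouts, every buffered
entry that is applied is zero. Thus all trajectories are pulse trajectories, and
those without dropouts are eager. We conclude as in the proof of
Theorem~\ref{thm:main}.
\end{IEEEproof}

\section{A Second-Order Example}
\label{sec:example}
One might hope that Riccati weights make \eqref{eq:optS} safe once $S$ is large
compared with the plant order. The next example rules this out. The optimizer
places all its nonzero entries at the end of each packet, and they are overwritten
before they can be applied.

\begin{prop}
\label{prop:example}
For every $N\geq2$, there are a reachable second-order plant and Riccati weights
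such that, for every $S\in\{1,\dots,N-1\}$, the loop given by \eqref{eq:optS} has
an exponentially diverging trajectory without dropouts.
\end{prop}
\begin{IEEEproof}
For $0\leq t<1$, let $K=[-1,\,-1]$ and
\[
 A=\begin{bmatrix}1+t&0\\0&-1/2\end{bmatrix},\quad
 B=\frac{1}{3+2t}\begin{bmatrix}4t(1+t)\\ t-3/2\end{bmatrix}.
\]
The eigenvalues of $A+BK$ are $0$ and $1-t$. For rational $t>0$ the pair $(A,B)$
is reachable, and Lemma~\ref{lem:inverse} provides Riccati weights with gain $K$.
By \eqref{eq:excess}, problem \eqref{eq:optS} then minimizes $\sum_iw_i^2$, where
$w_i\eq u_i-K\vx'_i$.

Take $\vx=[1,\,0]^\T$. For $Z\subseteq\{0,\dots,N-1\}$, let $V_t(Z)$ be the minimum
of $\sum_iw_i^2$ over packets that vanish on $Z$. The map from $\vu$ to
$(w_0,\dots,w_{N-1})$ is affine, with a unit lower triangular matrix. Hence
$V_t(Z)$ is continuous in $t$, also at $t=0$. For $t=0$, direct substitution gives
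\[
 u_0=w_0-1,\quad u_i=(w_i-1)+\tfrac12(w_{i-1}-1),\quad i\geq1.
\]
Split $Z$ into maximal blocks of consecutive indices. A block $\{0,\dots,l-1\}$
forces $w_0=\dots=w_{l-1}=1$, and costs $l$. A block $\{i+1,\dots,i+l\}$ with
$i\geq0$ forces $w_{i+j}=1+(-1/2)^j(w_i-1)$ for $0\leq j\leq l$. Minimizing over
$w_i$, its cost is
\[
 l+1-\frac{\bigl(\sum_{j=0}^l(-1/2)^j\bigr)^2}{\sum_{j=0}^l4^{-j}}>l.
\]
Different blocks involve disjoint variables, and the remaining $w_i$ can be set to
zero. Therefore $\{0,\dots,N-S-1\}$ is the unique minimizer of $V_0$ among sets of
size $N-S$.

By continuity, one small rational $t>0$ preserves this property for all $S$ at
once. Every solution of \eqref{eq:optS} at $\vx$ then has $u_0=0$. By homogeneity,
the same holds at all multiples of $\vx$. Without dropouts, we obtain
$\vx(k)=(1+t)^k[1,\,0]^\T$.
\end{IEEEproof}

Thus no bound $S<N$ that depends only on $N$ and on the plant order guarantees
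stability for all Riccati weights, already at order two.

\section{Conclusions}
\label{sec:conclusion}
We have shown that the sufficient condition of \cite{NQO14} for
$\ell^2$-constrained $\ell^0$ PPC, with least-squares coefficients, cannot be
improved to an exact algorithmic test. Nor can it be improved to a test that is
exact up to a constant factor in the tolerance. For the $\ell^0$-constrained
$\ell^2$ design, stability is undecidable with general terminal weights and at
most $N-S-2$ consecutive dropouts. With Riccati weights, it can fail for every
$S<N$.

The order of the plants in our reductions grows with the machine, and their
tolerance matrices are specially shaped. Our proofs do not cover plants of fixed
order or tolerances restricted to multiples of $P$. They also leave open whether
one can compute the first scale at which stability is lost as a tolerance is
increased from zero, and whether Theorem~\ref{thm:S} holds with Riccati weights or
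with $N-1$ consecutive dropouts.

\end{document}
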